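# A Short Proof of Best-of-Both-Worlds Bounds for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study gives a short proof of the best-of-both-worlds regret bounds of Tsuchiya, Ito, and Honda for locally and globally observable partial monitoring. We run exponential weights and choose the learning rate in each round to minimize the log-sum-exp potential plus an explicit penalty. The minimum values telescope, and the first-order condition bounds the learning rate by the current entropy. These two facts replace the analysis of recursively defined learning rates in both classes of games. We recover all the adversarial, stochastic, and corrupted bounds, and improve them for locally observable games.

## 1 Introduction

Partial monitoring (PM) models online decisions whose losses are seen only through signals. A game consists of known matrices $\mathcal L\in[0,1]^{k\times d}$ and $\Phi\in\Sigma^{k\times d}$ and lasts $T\ge3$ rounds. In round $t$, an opponent picks an outcome $x_t\in[d]$, possibly depending on the past. Without seeing it, the learner draws an action $A_t\in[k]$ and observes $\sigma_t=\Phi_{A_tx_t}$. The regret is
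$$R_T=\mathbb E\sum_{t=1}^T(\mathcal L_{A_tx_t}-\mathcal L_{a^*x_t}),\qquad a^*\in\arg\min_{a\in[k]}\mathbb E\sum_{t=1}^T\mathcal L_{ax_t}.$$

Locally observable games admit regret of order $\sqrt T$, and globally observable games admit regret of order $T^{2/3}$ (Bartók et al., 2011; Lattimore and Szepesvári, 2020). A best-of-both-worlds (BOBW) algorithm nearly attains these rates and also has polylogarithmic regret on i.i.d. outcomes, without being told the regime. The main result of Tsuchiya, Ito, and Honda (2023a), hereafter TIH, is that both classes have such algorithms.

### 1.1 Contribution of This Study

We prove both parts of this result with one algorithm and one potential argument. Table 1 compares the bounds, and Theorems 6 and 7 also cover corruptions. Apart from elementary inequalities, the proof uses only von Neumann's minimax theorem and a textbook fact about facets of polytopes.

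| observability | source | stochastic | adversarial |
|---|---|---|---|
| local | TIH | $m^2k^4\Lambda\log T/\Delta_{\min}$ | $mk^{3/2}\sqrt{T\log T\log n}$ |
| local | **Theorem 6** | $m^2n^2\Lambda\log T/\Delta_{\min}$ | $mn\sqrt{T\log n}$ |
| global | TIH and **Theorem 7** | $c_{\mathcal G}^2\Lambda\log T/\Delta_{\min}^2$ | $(c_{\mathcal G}^2\Lambda\log T)^{1/3}T^{2/3}$ |

*Table 1: Regret up to absolute constants. Here $n\le k$ is the number of Pareto optimal actions and $\Lambda=\log(nT)$; the other symbols are defined in Sections 2 and 5. The factor $k^{3/2}$ is taken from the theorem of TIH, whose abstract and introduction misprint it as $k^{2/3}$.*

The simplification comes from changing the learning rate. TIH state their theorems for two particular algorithms, so Appendix A also derives those literal statements from our lemmas. The main text does not depend on that appendix.

### 1.2 Technical Summary

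Let $1/\beta_t$ be the learning rate, $q_t$ the exponential weights distribution, and $H$ the Shannon entropy. The usual analysis produces the penalty $\sum_t(\beta_{t+1}-\beta_t)H(q_{t+1})$. One then designs a recursion for $\beta_t$ that balances this sum against the cost of exploration, and estimates the resulting history-dependent sums.

We instead choose $\beta_t$ to minimize the potential plus $\kappa(t/\beta)^r$. Changing the learning rate can then only decrease this quantity, so the penalty above never appears. Optimality also gives $\kappa t^r/\beta_t^{r+1}\le H(q_t)$. Each round's contribution is therefore bounded in terms of $t$ and $q_t$ alone, and Hölder's inequality sums the contributions. We take $r=1$ for locally observable games and $r=2$ for globally observable games.

### 1.3 Related Work

The closest idea is the root-entropic regularization of Bilodeau et al. (2023) for prediction with expert advice, where the learning rate depends implicitly on the current entropy. Up to truncation and constants, our rule with $r=1$ is its dual form. What we add is the direct potential analysis under partial feedback and the case $r=2$.

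TIH adapted the recursive learning rates of Ito et al. (2022), and Tsuchiya et al. (2023b) refined them. Three later approaches obtain $O(\log T)$ stochastic regret, which is stronger in $T$ than the result proved here, but they need more machinery:

- Tsuchiya et al. (2024) use hybrid log-barrier regularizers, with action-wise learning rates in the local case.
- Dann et al. (2023) use layered reductions with restarts, which apply to the global case.
- Tsuchiya and Ito (2024) simplify the recursion in the global case. Their analysis uses two Tsallis entropies, a comparison of consecutive entropies, and a dyadic splitting of the rounds.

Our exploration schemes are adapted from earlier work. Lemma 5 is a version of exploration by optimization (Lattimore and Szepesvári, 2020) and of the water transfer argument (Lattimore and Szepesvári, 2019). Keeping a constant fraction of $q_t$ in that construction is due to Tsuchiya et al. (2024). A factor $m^2k^2$ appears in their bounds and, for stochastic contextual games, in Balagopalan et al. (2026). In Section 5, centering at the leading action follows TIH, and the form of the exploration rate follows Tsuchiya and Ito (2024). Lemmas 3 and 4 are versions of standard self-bounding steps (Zimmert and Seldin, 2021; Ito et al., 2022).

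## 2 Background

**Notation.** We write $\mathcal P_k$ for the probability simplex, $e_a$ for a standard basis vector, and $\ell_a$ for row $a$ of $\mathcal L$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Sums over $t$ run from $1$ to $T$, and we use $\sum_t1/t\le2\log T$.

**Partial Monitoring.** Let $m$ be the largest number of distinct symbols in a row of $\Phi$. The *cell* $\mathcal C_a$ consists of those $\nu\in\mathcal P_d$ for which $a$ minimizes $\ell_a^\top\nu$. Action $a$ is *Pareto optimal* if $\dim\mathcal C_a=d-1$. Let $\Pi$ be the set of these actions, $n=|\Pi|$, and $\Lambda=\log(nT)$. Two actions in $\Pi$ are *neighbors* if their cells meet in dimension $d-2$.

We make the standing assumptions of TIH: the rows $\ell_a$ are distinct, and the game is *non-degenerate*, meaning that every action with a nonempty cell lies in $\Pi$. In particular $a^*\in\Pi$. We assume $n\ge2$, since otherwise one action is always optimal.

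The game is *globally observable* if every ordered pair $e=(a,b)$ of neighbors has a function $w_e:[k]\times\Sigma\to\mathbb R$ with
$$\sum_{c=1}^kw_e(c,\Phi_{cx})=\mathcal L_{ax}-\mathcal L_{bx}\qquad\text{for all }x\in[d].\tag{1}$$
It is *locally observable* if one can also require $w_e(c,\cdot)=0$ for $c\notin\{a,b\}$.

**Loss Difference Estimation.** A *path system* $P=(P_b)_{b\in\Pi}$ consists of simple paths in the neighborhood graph, one from each $b$ to a common root. Call $\nu\in\mathcal P_d$ *generic* if the numbers $\ell_a^\top\nu$ are distinct. Generic points are dense because the rows are distinct.

**Lemma 1.** *For generic $\nu$, there is a path system with $\ell_a^\top\nu\le\ell_b^\top\nu$ whenever $a\in P_b$.*

**Proof.** Let $b\in\Pi$ be suboptimal for $\nu$. The cell $\mathcal C_b$ is cut out of $\mathcal P_d$ by the inequalities $(\ell_b-\ell_c)^\top u\le0$ for $c\in\Pi\setminus\{b\}$. Delete redundant ones, one at a time. A non-redundant inequality of a full-dimensional polytope defines a facet (Schrijver, 1986, Theorem 8.1). Here that facet is $\mathcal C_b\cap\mathcal C_c$, so each remaining $c$ is a neighbor of $b$. Since $\nu\notin\mathcal C_b$, one of these neighbors has $\ell_c^\top\nu<\ell_b^\top\nu$. Repeating this step leads to the unique optimal action, which we take as the root. ∎

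Call $G:[k]\times\Sigma\to\mathbb R^\Pi$ *unbiased* if, for each $x$, the number $\sum_aG(a,\Phi_{ax})_b-\mathcal L_{bx}$ is the same for all $b\in\Pi$. Averages of unbiased functions are unbiased. By summing (1) along paths, every path system gives an unbiased function
$$G^P(a,\sigma)_b=\sum_{\text{edges }e\text{ of }P_b}w_e(a,\sigma).\tag{2}$$

**Intermediate Regimes.** Let $C\ge0$, and let $\Delta\in[0,1]^k$ satisfy $\Delta_a\ge\Delta_{\min}>0$ for all actions but one. The *$(\Delta,C,T)$ self-bounding constraint* is
$$R_T\ge\mathbb E\sum_t\Delta_{A_t}-C.\tag{3}$$
I.i.d. outcomes with a unique optimal action satisfy (3) with $C=0$ and the usual gaps. If such outcomes $x'_t$ are corrupted to $x_t$, then (3) holds with $C=2\,\mathbb E\sum_t\|\mathcal Le_{x_t}-\mathcal Le_{x'_t}\|_\infty$.

## 3 Exponential Weights with a Minimized Potential

This section contains the part of the argument common to both classes of games.

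Given $\beta>0$ and $q\in\mathcal P_k$ supported on $\Pi$, call a pair $(p,G)$ with $p\in\mathcal P_k$ *admissible* if
$$G\text{ is unbiased},\qquad p\ge q/4,\qquad |G(a,\sigma)_b|\le\beta p_a\ \text{ for all }a,\sigma,b.$$
With the convention $0/0=0$, its *cost* is
$$\max_{x\in[d]}\Big\{(p-q)^\top\mathcal Le_x+\frac1\beta\sum_{a=1}^k\sum_{b\in\Pi}\frac{q_b\,G(a,\Phi_{ax})_b^2}{p_a}\Big\}.$$

Fix $r\in\{1,2\}$ and $\kappa,B>0$. For loss estimates $\hat y_s\in\mathbb R^\Pi$, put $Y_t=\sum_{s\le t}\hat y_s$ and
$$W_t(\beta)=\beta\log\sum_{a\in\Pi}\exp(-Y_{t,a}/\beta),\qquad F_t(\beta)=W_{t-1}(\beta)+\kappa(t/\beta)^r.$$
The function $W_t$ is convex, being a perspective of log-sum-exp, and tends to infinity with $\beta$. Hence $F_t$ has a unique minimizer on $[B,\infty)$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Set $\beta_t=\arg\min_{\beta\ge B}F_t(\beta)$.
> 2. Set $q_{t,a}\propto\exp(-Y_{t-1,a}/\beta_t)$ on $\Pi$, and $q_{t,a}=0$ elsewhere.
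> 3. Choose an admissible pair $(p_t,G_t)$ for $(q_t,\beta_t)$ as in Section 4 or 5, and let $z_t$ be its cost.
> 4. Draw $A_t\sim p_t$, observe $\sigma_t$, and set $\hat y_t=G_t(A_t,\sigma_t)/p_{t,A_t}$.

Write $H_t=-\sum_aq_{t,a}\log q_{t,a}$. The next lemma is the entire analysis of the learning rate.

**Lemma 2.** *Algorithm 1 satisfies $\kappa t^r/\beta_t^{r+1}\le H_t$ for every $t$, and*
$$R_T\le B\log n+\frac{\kappa}{B^r}+\mathbb E\sum_t\Big(z_t+\frac{3\kappa t^{r-1}}{\beta_t^r}\Big).$$

**Proof.** Differentiation gives $W_{t-1}'(\beta_t)=H_t$. The first claim follows from
$$0\le F_t'(\beta_t)=H_t-r\kappa t^r/\beta_t^{r+1}.$$

For the second claim, let
$$M_t=W_t(\beta_t)-W_{t-1}(\beta_t)=\beta_t\log\sum_{b\in\Pi}q_{t,b}\exp(-\hat y_{t,b}/\beta_t).$$
By the minimality of $\beta_{t+1}$ and $(t+1)^r-t^r\le3t^{r-1}$,
$$F_{t+1}(\beta_{t+1})\le F_{t+1}(\beta_t)\le F_t(\beta_t)+M_t+3\kappa t^{r-1}/\beta_t^r.$$
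Since $F_{T+1}\ge-Y_{T,a^*}$ and $F_1(\beta_1)\le F_1(B)$, telescoping yields
$$-\sum_t(\hat y_{t,a^*}+M_t)\le B\log n+\frac\kappa{B^r}+\sum_t\frac{3\kappa t^{r-1}}{\beta_t^r}.\tag{4}$$

Admissibility gives $|\hat y_{t,b}|\le\beta_t$. Using $\log u\le u-1$, and $\exp(-y)\le1-y+y^2$ for $|y|\le1$, we get
$$M_t\le-\langle q_t,\hat y_t\rangle+\frac1{\beta_t}\sum_bq_{t,b}\hat y_{t,b}^2.$$
Let $\mathbb E_t$ condition on the past and on $x_t$. Unbiasedness gives $\mathbb E_t\langle q_t-e_{a^*},\hat y_t\rangle=(q_t-e_{a^*})^\top\mathcal Le_{x_t}$. By the definition of the cost,
$$\mathbb E_t\big[\mathcal L_{A_tx_t}-\mathcal L_{a^*x_t}+\hat y_{t,a^*}+M_t\big]\le z_t.\tag{5}$$
Sum (5) over $t$, take expectations, and add the expectation of (4). ∎

To apply the self-bounding technique, define
$$\varepsilon_t=1-\max_aq_{t,a},\qquad Q=\mathbb E\sum_t\varepsilon_t.$$

**Lemma 3.** *$H_t\le\Lambda\varepsilon_t+1/T$.*

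**Proof.** For $u,v>0$ we have $-u\log u\le-u\log v+v-u$. Sum this over $a\in\Pi$ with $u=q_{t,a}$, taking $v=1$ for one most likely action and $v=1/(nT)$ for the others. ∎

**Lemma 4.** *Let $\theta\in\{1/2,2/3\}$, $K>0$, and $\rho\in(0,1]$. Suppose that $p_t\ge\rho q_t$ for all $t$ and that $R_T\lesssim K+K^{1-\theta}Q^\theta$. Then $R_T\lesssim K^{1-\theta}T^\theta$. Under (3), with $\delta=\rho\Delta_{\min}$, we also have*
$$R_T\lesssim K\delta^{-\theta/(1-\theta)}+K^{1-\theta}(C/\delta)^\theta.$$

**Proof.** The first bound follows from $Q\le T$ if $K\le T$, and from $R_T\le T$ otherwise.

For the second, we may assume $R_T>0$. Since $\langle p_t,\Delta\rangle\ge\delta\varepsilon_t$, constraint (3) gives $Q\le(R_T+C)/\delta$. Hence
$$R_T\lesssim K+K^{1-\theta}(R_T/\delta)^\theta+K^{1-\theta}(C/\delta)^\theta.$$
If the middle term is the largest, rearranging gives $R_T\lesssim K\delta^{-\theta/(1-\theta)}$. Otherwise we can drop that term, and the claim follows from $\delta\le1$. ∎

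## 4 Locally Observable Case

This section shows that local observability allows a cost of order $1/\beta$, and then applies Lemma 2 with $r=1$.

### 4.1 Exploration along Descending Paths

**Lemma 5.** *In a locally observable game, for every $q$ supported on $\Pi$ and every $\beta\ge4mn$, there is an admissible pair of cost at most $17m^2n^2/\beta$.*

**Proof.**

**[Bounding the edge functions]** Fix neighbors $e=(a,b)$. Form a graph on at most $2m$ vertices by joining $(a,\Phi_{ax})$ to $(b,\Phi_{bx})$ for each $x$. Label $(a,\sigma)$ by $w_e(a,\sigma)$ and $(b,\sigma)$ by $-w_e(b,\sigma)$. By (1), adjacent labels differ by at most $1$, so the labels in a component lie in an interval of length $2m$. Centering this interval in each component preserves (1). After setting unused values to zero, we may therefore assume $|w_e|\le m$.

**[Choosing the paths]** For a path system $P$, let
$$g(P,\nu)=\sum_{b\in\Pi}q_b\sum_{a\in P_b}(\ell_a-\ell_b)^\top\nu.$$
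Lemma 1 gives $\min_Pg(P,\nu)\le0$ for generic $\nu$, and hence for all $\nu$ by continuity. By the minimax theorem for finite zero-sum games, there is a random path system $P$ with $\mathbb E\,g(P,e_x)\le0$ for every $x$.

Put $f_{ab}=\Pr(a\in P_b)$ and $s_a=\sum_bq_bf_{ab}$, and define
$$G=\mathbb E\,G^P,\qquad u=q+\frac1{2n}\sum_{a,b\in\Pi}q_bf_{ab}(e_a-e_b).$$
The choice of $P$ gives $(u-q)^\top\mathcal Le_x\le0$ for all $x$. A path has at most $n$ vertices, so $u_a\ge q_a/2+s_a/(2n)$, and in particular $u\in\mathcal P_k$. Each vertex meets at most two edges of a path, so local observability gives $|G(a,\sigma)_b|\le2mf_{ab}$. In particular $G(a,\cdot)=0$ for $a\notin\Pi$.

**[Bounding the cost]** Let $\gamma=2mn/\beta\le1/2$, let $\mu$ be uniform on $\Pi$, and set $p=(1-\gamma)u+\gamma\mu$. For $a\in\Pi$,
$$p_a\ge\max\Big\{\frac{q_a}4,\ \frac{2m}\beta,\ \frac{s_a}{4n}\Big\}.$$
The first two bounds make $(p,G)$ admissible. The third gives
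$$\sum_bq_bG(a,\sigma)_b^2\le4m^2s_a\le16m^2n\,p_a.$$
Finally, $(p-q)^\top\mathcal Le_x\le(p-u)^\top\mathcal Le_x\le\gamma$. The cost is thus at most $(2mn+16m^2n^2)/\beta\le17m^2n^2/\beta$. ∎

### 4.2 Proposed Algorithm

Run Algorithm 1 with $r=1$, $\kappa=m^2n^2$, and $B=4mn$. In step 3, take any admissible pair of cost at most $17\kappa/\beta_t$. One exists by Lemma 5, and finding it is a convex feasibility problem in $(p,G)$. The algorithm does not need to know $T$.

### 4.3 Regret Analysis for Locally Observable Games

**Theorem 6.** *In a non-degenerate locally observable game, this algorithm satisfies $R_T\lesssim mn\sqrt{T\log n}$ against any opponent. Under the self-bounding constraint (3), it also satisfies*
$$R_T\lesssim\frac{K}{\Delta_{\min}}+\sqrt{\frac{CK}{\Delta_{\min}}},\qquad K=m^2n^2\log(T)\log(nT).$$

Since $n\le k$, these bounds imply those of TIH. Setting $C=0$ gives the stochastic bound.

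**Proof.** The first claim of Lemma 2 gives $\kappa/\beta_t\le\sqrt{\kappa H_t/t}$. The second then gives
$$R_T\lesssim mn\log n+mn\,\mathbb E\sum_t\sqrt{H_t/t}.$$
If $\log n\le T$, the adversarial bound follows from $H_t\le\log n$. Otherwise it follows from $R_T\le T$.

By Cauchy–Schwarz, Jensen's inequality, and Lemma 3,
$$\mathbb E\sum_t\sqrt{H_t/t}\le\sqrt{2(\Lambda Q+1)\log T}.$$
Thus $R_T\lesssim K+\sqrt{KQ}$. Apply Lemma 4 with $\theta=1/2$ and $\rho=1/4$. ∎

## 5 Globally Observable Case

This section applies Lemma 2 with $r=2$. Fix any unbiased $G^\circ$, for example one of the form (2), and put $c=c_{\mathcal G}=\max\{1,k\|G^\circ\|_\infty\}$. With the choice (2), this is the constant of TIH.

### 5.1 Proposed Algorithm

Run Algorithm 1 with $r=2$, $\kappa=c^2/\Lambda$, and $B=25c^2$. In step 3, take $j_t\in\arg\max_aq_{t,a}$ and set
$$G_t(a,\sigma)_b=G^\circ(a,\sigma)_b-G^\circ(a,\sigma)_{j_t},\qquad p_t=(1-\gamma_t)q_t+\frac{\gamma_t}k\mathbf 1,\qquad\gamma_t=2c\Big(\sqrt{\frac{\varepsilon_t}{\beta_t}}+\frac1{\beta_t}\Big).$$
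This pair is admissible, because $G_t$ is unbiased, $\gamma_t\le1/2$, and $|G_t(a,\sigma)_b|\le2c/k\le\beta_tp_{t,a}$. Coordinate $j_t$ of $G_t$ vanishes, and the other coordinates have total weight $\varepsilon_t$ under $q_t$. Using $p_{t,a}\ge\gamma_t/k$, we obtain
$$z_t\le\gamma_t+\frac{4c^2\varepsilon_t}{\beta_t\gamma_t}\le2\gamma_t.\tag{6}$$

### 5.2 Regret Analysis for Globally Observable Games

**Theorem 7.** *Let $K=c_{\mathcal G}^2\log(T)\log(nT)$. In a globally observable game, this algorithm satisfies $R_T\lesssim K^{1/3}T^{2/3}$ against any opponent. Under the self-bounding constraint (3), it also satisfies*
$$R_T\lesssim\frac K{\Delta_{\min}^2}+\Big(\frac{C^2K}{\Delta_{\min}^2}\Big)^{1/3}.$$

**Proof.** The AM–GM inequality gives $c/\beta_t\le\kappa t/\beta_t^2+\Lambda/t$. Hence Lemma 2 and (6) imply
$$R_T\lesssim K+\mathbb E\sum_t\Big(c\sqrt{\frac{\varepsilon_t}{\beta_t}}+\frac{\kappa t}{\beta_t^2}\Big).$$
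Put $h_t=\varepsilon_t+1/T$. Lemmas 2 and 3 give $\kappa t^2/\beta_t^3\le\Lambda h_t$, that is,
$$\frac1{\beta_t}\le\Big(\frac{\Lambda^2h_t}{c^2t^2}\Big)^{1/3}.$$
Substituting this shows that each of the two terms in the sum is at most $(c^2\Lambda h_t^2/t)^{1/3}$. By the inequalities of Hölder and Jensen,
$$\mathbb E\sum_t(h_t^2/t)^{1/3}\le(2\log T)^{1/3}(Q+1)^{2/3}.$$
Thus $R_T\lesssim K+K^{1/3}Q^{2/3}$. Apply Lemma 4 with $\theta=2/3$ and $\rho=1/4$. ∎

## Appendix A. Regret Bounds for the Original Algorithms

This appendix proves the bounds of TIH for their own algorithms. The summation estimates are condensed from their paper, and they are the work that Algorithm 1 avoids.

Both algorithms use steps 2 and 4 of Algorithm 1 with a recursively defined $\beta_t$. Convexity gives $W_t(\beta_{t+1})-W_t(\beta_t)\le(\beta_{t+1}-\beta_t)H_{t+1}$. Telescoping $W_t(\beta_{t+1})$ as in Lemma 2 shows that, for any $z_t$ satisfying (5),
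$$R_T\le\beta_1\log n+\mathbb E\sum_t\big(z_t+(\beta_{t+1}-\beta_t)H_{t+1}\big).\tag{7}$$
To verify (5), put $\xi(y)=\exp(-y)+y-1$, applied coordinatewise. Then $\log u\le u-1$ gives
$$M_t\le-\langle q_t,\hat y_t\rangle+\beta_t\langle q_t,\xi(\hat y_t/\beta_t)\rangle.\tag{8}$$

### A.1 Locally Observable Case

Let $S_t=\log n+\sum_{s\le t}H_s$. TIH take $\beta_t=\max\{B,\beta_t'\}$, where
$$\beta_1'=c_1\asymp mk^{3/2}\sqrt{\log T/\log n},\qquad\beta'_{t+1}=\beta'_t+c_1\sqrt{\log n/S_t}.$$
We set $B=2mk^2$, the value appearing in their bound. A larger $B$ changes only the term $B\log n$ below. Their pair $(p_t,G_t)$ minimizes
$$\max_{x\in[d],\,b\in\Pi}\Big\{(p-q_t)^\top\mathcal Le_x+\Big\langle q_t-e_b,\ \mathcal Le_x-\sum_aG(a,\Phi_{ax})\Big\rangle+\beta_t\sum_ap_a\Big\langle q_t,\xi\Big(\frac{G(a,\Phi_{ax})}{\beta_tp_a}\Big)\Big\rangle\Big\}$$
over $p\ge q_t/(2k)$ and all $G$, with the convention that $G(a,\cdot)=0$ when $p_a=0$.

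By (8), inequality (5) holds with $z_t$ equal to this minimum. Since $\beta_t\ge2mk^2\ge4mn$, Lemma 5 supplies a feasible pair, whose objective value is at most its cost. Hence $z_t\lesssim m^2k^3/\beta_t$.

The recursion gives $\beta_t\ge c_1t\sqrt{\log n/S_T}$. Also $S_{t+1}\le2S_t$, so $H_{t+1}/\sqrt{S_t}\le3(\sqrt{S_{t+1}}-\sqrt{S_t})$. Substituting these estimates into (7) gives
$$R_T\le B\log n+O\big(mk^{3/2}\sqrt{\mathbb E[S_T]\log T}\big).$$
Their adversarial bound follows from $S_T\le(T+1)\log n$. By Lemma 3, $\mathbb E[S_T]\le\log n+\Lambda Q+1$. Lemma 4 with $K=m^2k^3\Lambda\log T$, $\theta=1/2$, and $\rho=1/(2k)$ then gives their bound under (3).

### A.2 Globally Observable Case

Let $K=c^2\Lambda\log T$. TIH take $c_1\asymp K^{1/3}$ with $c_1\ge\max\{1,\log n\}$, and $c_2\asymp c\sqrt{\log T}$. Put
$$D_t=\sum_{s\le t}\varepsilon_s,\qquad v_t=4\big(1+D_t^{1/3}/c_1\big),\qquad Z_t=c_1+\sum_{s\le t}v_sH_{s+1}.$$
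Their algorithm uses $G^\circ$ and $p_t=(1-\gamma_t)q_t+\gamma_t\mathbf 1/k$, where
$$\beta_1=\max\{c_2,2c\},\qquad\beta_{t+1}=\beta_t+\frac{c_2v_t}{\sqrt{Z_{t-1}}},\qquad\gamma_t=\frac{\varepsilon_t}{v_t}+\frac c{2\beta_t}\le\frac12.$$

Centering $G^\circ$ as in Section 5.1 leaves every $q_t$ unchanged and gives $|\hat y_{t,b}|\le4\beta_t$. Since $\xi(y)\le4y^2$ on $[-4,4]$, inequality (8) and the computation in (6) give (5) with
$$z_t=\gamma_t+\frac{16c^2\varepsilon_t}{\beta_t\gamma_t}\lesssim\frac{\varepsilon_t}{v_t}+\frac{c^2v_t}{\beta_t}.$$
Three sums remain in (7).

**[Exploration]** We have $\sum_t\varepsilon_t/v_t\le c_1\sum_t\varepsilon_tD_t^{-1/3}\lesssim c_1D_T^{2/3}$.

**[Stability]** Let $V_t=1+\sum_{s\le t}v_s$, so that $\beta_t\ge c_2V_{t-1}/\sqrt{Z_T}$. From $v_1\le8$ and $v_{t+1}\le v_t+4$ we get $v_t\le8V_{t-1}$ and $V_T\lesssim T^2$. Hence $\sum_tv_t/V_{t-1}\lesssim\log V_T\lesssim\log T$, which gives $\sum_tc^2v_t/\beta_t\lesssim c_2\sqrt{Z_T}$.

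**[Penalty]** Since $H_s\ge-\log(1-\varepsilon_s)\ge\varepsilon_s$, we have $Z_{t-1}\ge\max\{c_1,D_t\}$. Therefore $Z_t-Z_{t-1}\le4(c_1+D_t^{1/3})\le8Z_{t-1}$, and
$$\sum_t(\beta_{t+1}-\beta_t)H_{t+1}=c_2\sum_t\frac{Z_t-Z_{t-1}}{\sqrt{Z_{t-1}}}\le4c_2\sqrt{Z_T}.$$

Finally, put $U=K+D_T$. Then $v_t\lesssim U^{1/3}/c_1$, and Lemma 3 gives $\sum_tH_{t+1}\le\log n+\Lambda D_T+1\lesssim\Lambda U$. Thus $Z_T\lesssim\Lambda U^{4/3}/c_1$. Since $c_2^2\Lambda\asymp c_1^3$, it follows that $c_2\sqrt{Z_T}\lesssim c_1U^{2/3}$.

Together with $\beta_1\log n\lesssim K$, inequality (7) and Jensen's inequality give $R_T\lesssim K+K^{1/3}Q^{2/3}$. Lemma 4 with $\theta=2/3$ and $\rho=1/2$ yields both of their bounds.
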